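# The number of decreasing paths needed to describe a parametric minimum flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decreasing path algorithms write a parametric minimum flow as a starting flow, feasible for all parameter values, minus a nonnegative combination of source–sink paths. The paths are fixed and only their amounts depend on the parameter. This article asks how many paths such a formula needs when the lower bounds are linear in one parameter. The known bound is $O(mK)$, where $m$ is the number of arcs and $K$, the number of linear pieces of the value function, can be exponential. If paths may traverse arcs in either direction and cancel one another, then $O(m\log(mU))$ paths suffice for integer data of absolute value at most $U$, and $m^{O(1)}$ paths suffice for real data. Explicit networks attain the first bound within a factor $O(\log m)$. The paths of the second bound can be applied repeatedly, with reduced amounts, so that the flow stays feasible and converges geometrically to a parametric minimum flow. If only paths of the initial residual network are allowed, exponentially many may be needed.

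**Key Words:** Network flow, parametric minimum flow problem, conditional decreasing paths, flow decomposition, zonotope.

**2020 Mathematics Subject Classification:** Primary 90B10; Secondary 90C31, 90C35, 05C21.

## 1 Introduction

Hamacher and Foulds [9] solved the parametric maximum flow problem by augmenting along one path for all parameter values at once. Ciurea and Parpalea [5] treated the parametric minimum flow problem in the same way, using conditional decreasing paths. Their algorithm ends with a formula

$$\hat f(\lambda)=f_0-\sum_{P\in\mathcal F}\varphi_P(\lambda)\,P,\qquad \varphi_P(\lambda)\ge 0, \tag{1}$$

where $f_0$ is the starting flow and $\mathcal F$ is a family of paths. They state a bound of $O(mK)$ on the number of iterations, $K$ being the number of linear pieces of the value function. A formula with $O(mK)$ paths also results from decomposing an optimal flow at each breakpoint and interpolating; for such interpolation see Somers and Adler [14]. However, Carstensen [4] showed that $K$ is not polynomially bounded. The attraction of a conditional path is that it can serve many sub-intervals at once, so it is natural to ask how small $\mathcal F$ can be.

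No bound polynomial in the input size appears to have been known. Hertrich and Sering [10] represent a maximum flow, as a function of the capacities, by a ReLU network of polynomial size, but do not obtain a small fixed family of paths. Fixed families with adjustable amounts are studied in semi-oblivious routing [8], [16], where paths do not cancel and the guarantees are approximate. Cáceres et al. [3] use cancellation in decomposing a single flow.

This article shows that the dependence on $K$ can be removed. There is an exact formula (1) with $O(m\log(mU))$ paths for integer data bounded by $U$ (Theorem 3), and with $m^{O(1)}$ paths for real data (Theorem 4). The first bound cannot be improved in general by more than a factor $O(\log m)$ (Theorem 6). Both bounds fail exponentially for paths of the initial residual network (Theorem 5). The first bound rests on a structural fact: the minimum flow can be chosen so that no arc flow ever changes slope by more than the value function does (Theorem 2).

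These are bounds on the number of paths, not on running time, and the amounts $\varphi_P$ may still have $K$ pieces. Formula (1) does not require its partial sums to be feasible. Theorem 4 also supplies feasible intermediate flows, by applying its paths repeatedly, and reaches the optimum in the limit.

The article is organized as follows. Section 2 fixes the terminology and derives a lemma from a theorem of Reis and Rothvoss [13]. Section 3 defines the path number of the parametric problem and proves the structural fact. Section 4 proves the upper bounds, and Section 5 gives the examples for the lower bounds. Standard facts about flows are taken from [1].

## 2 Terminology and preliminaries

### Definitions and notation

Let $G=(N,A)$ be a directed network with $n$ nodes, $m\ge2$ arcs, a source $s$ and a sink $t$. A *flow* is a vector $x\in\mathbb R^A$, with entries of any sign, that is conserved at all nodes other than $s$ and $t$. Its *value* $\operatorname{val}x$ is the net outflow at $s$. Inequalities and absolute values of vectors are taken coordinatewise.

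A *path* leads from $s$ to $t$, repeats no node, and may traverse arcs in either direction. It is identified with the flow $P\in\{0,1,-1\}^A$ of value 1 that equals $1$ on its forward arcs and $-1$ on its backward arcs. Cycles are identified with flows in the same way. The set $\mathcal P$ of all paths is assumed nonempty, and $\operatorname{cone}\mathcal P$ is the set of their nonnegative combinations. A path or cycle *conforms* to $x$ if each of its nonzero entries has the sign of the corresponding entry of $x$.

A *capacity vector* is a pair $c=(c^+,c^-)$ of nonnegative vectors in $\mathbb R^A$. Let $X(c)$ be the set of flows with $-c^-\le x\le c^+$. A *maximum flow for $c$* is a member of $X(c)$ of largest value. The capacity $c(P)$ of a path is the least of the numbers $c^+(a)$ on its forward arcs and $c^-(a)$ on its backward arcs. The following facts are standard.

**(F1)** A flow of nonnegative value is a nonnegative combination of at most $m$ paths and cycles that conform to it.

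**(F2)** For each $y\in X(c)$ there is a maximum flow $x$ for $c$ such that $x-y$ is a nonnegative combination of at most $m$ paths that conform to $x-y$. (Apply (F1) to the difference between any maximum flow and $y$, and discard the cycles.)

**(F3)** The maximum value equals the minimum of $c^+(S,T)+c^-(T,S)$ over all $s$–$t$ cuts $[S,T]$.

### Cones spanned by few vectors

For $z_1,\dots,z_r\in\mathbb R^d$, the Minkowski sum $Z=\sum_i[-z_i,z_i]$ is called a *zonotope*. The next statement is Theorem 1 of [13] with $\varepsilon=1/2$, read in terms of support functions. The earlier bound of Talagrand [15] has an additional factor $\log d$.

**Theorem 1.** *(Reis and Rothvoss): There are numbers $\omega_i\ge0$, only $O(d)$ of them nonzero, such that $\frac12Z\subseteq\sum_i\omega_i[-z_i,z_i]\subseteq\frac32Z$.*

**Lemma 1.** *For any $z_1,\dots,z_r\in\mathbb R^d$, some $O(d)$ of these vectors span a cone that contains $\sum_i\xi_iz_i$ for all $\xi\in[2/3,4/3]^r$.*

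*Proof.* Put
$$\bar z=\sum_i z_i,\qquad z'=\tfrac23\sum_i\omega_iz_i,\qquad Z'=\tfrac23\sum_i\omega_i[-z_i,z_i].$$
Then $\frac13Z\subseteq Z'\subseteq Z$. Since $z'\in Z$, the vector $\bar z-z'$ is a nonnegative combination of the $z_i$. By Carathéodory's theorem, $d$ of them suffice for this. Every point of $z'+Z'$ is a nonnegative combination of the $z_i$ with $\omega_i>0$. The set to be covered is $\bar z+\frac13Z$, which lies in $(\bar z-z')+(z'+Z')$. □

## 3 The parametric minimum flow problem

Each arc has a constant upper bound $u(a)$ and a lower bound

$$\ell(a;\lambda)=\ell_0(a)-\lambda L(a),\qquad 0\le\ell(a;\lambda)\le u(a),\qquad\lambda\in[0,\Lambda].$$

A flow $f$ is *feasible* at $\lambda$ if $\ell(\lambda)\le f\le u$, and $v(\lambda)$ denotes the minimum value of such a flow. No sign is imposed on the value. To impose $v\ge0$, add a new source joined to $s$ by one arc with bounds $0$ and $\sum_au(a)$.

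As in [5], a starting flow $f_0$ that is feasible for all $\lambda$ is assumed to be given. Its *residual capacities* are

$$c^+(\lambda)=f_0-\ell(\lambda),\qquad c^-(\lambda)=u-f_0. \tag{2}$$

A flow $f$ is minimum at $\lambda$ exactly when $f_0-f$ is a maximum flow for $c(\lambda)$. By (F3), $v(\lambda)$ is the maximum over all $s$–$t$ cuts of $\ell(S,T;\lambda)-u(T,S)$. It is therefore convex and piecewise linear. Let $0=\lambda_0<\dots<\lambda_K=\Lambda$ be the ends of its linear pieces.

A path is a *conditional decreasing path* for a feasible flow $f(\lambda)$ if, for at least one $\lambda$, a positive multiple of it can be subtracted from $f(\lambda)$ without losing feasibility.

**Definition 1.** *A family $\mathcal F\subseteq\mathcal P$ is sufficient if there are continuous piecewise linear functions $\varphi_P\ge0$ for which (1) is a minimum flow at every $\lambda\in[0,\Lambda]$. The path number $\pi$ is the least size of a sufficient family. The number $\pi_0$ is defined in the same way, allowing only conditional decreasing paths for $f_0$.*

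**Definition 2.** *A decreasing sequence is a list of paths $P_1,P_2,\dots$, repetitions allowed, with continuous piecewise linear amounts $\varphi_i\ge0$, such that every flow $f_j(\lambda)=f_0-\sum_{i\le j}\varphi_i(\lambda)P_i$ is feasible for every $\lambda$.*

In a decreasing sequence, $P_j$ is a conditional decreasing path for $f_{j-1}$ unless $\varphi_j\equiv0$. A decreasing path algorithm started at $f_0$ therefore needs at least $\pi$ iterations, whatever its rule for choosing paths and amounts.

In both definitions it is enough to give the amounts at $\lambda_0,\dots,\lambda_K$. Linear interpolation between these points preserves feasibility, and it preserves optimality because $v$ is linear between them. In particular, (F2) gives $\pi\le\pi_0\le m(K+1)$.

The flow computed in the example of [5] changes slope at a point where $v$ does not. Interpolation avoids this, but gives no control over the changes of slope at the true breakpoints. The next theorem gives that control. Define the concave functions

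$$\Gamma_0(\lambda)=1-\frac\lambda\Lambda,\qquad \Gamma_K(\lambda)=\frac\lambda\Lambda,\qquad \Gamma_k(\lambda)=\min\Big\{\frac{\lambda}{\lambda_k},\frac{\Lambda-\lambda}{\Lambda-\lambda_k}\Big\}\quad(0<k<K).$$

**Theorem 2.** *(Concave Amounts Theorem): There are $g_0,\dots,g_K\in\operatorname{cone}\mathcal P$ such that*

$$\hat f(\lambda)=f_0-\sum_{k=0}^K\Gamma_k(\lambda)\,g_k \tag{3}$$

*is a minimum flow for every $\lambda\in[0,\Lambda]$. For each arc $a$, both $v(\lambda)+\hat f(a;\lambda)$ and $v(\lambda)-\hat f(a;\lambda)$ are convex.*

The proof uses strict convexity to exclude cycles, an idea related to the ripple theorem of Granot and Veinott [7].

*Proof.* Let $X_k$ be the polytope of maximum flows for $c(\lambda_k)$. By (F2), choose $x_0\in X_0$ and $x_K\in X_K$ in $\operatorname{cone}\mathcal P$. Choose the remaining $x_k\in X_k$ to minimize

$$\sum_{k=1}^K\frac{\|x_k-x_{k-1}\|_2^2}{\lambda_k-\lambda_{k-1}}. \tag{4}$$

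Fix $0<k<K$ and put
$$y_k=\frac{(\lambda_{k+1}-\lambda_k)x_{k-1}+(\lambda_k-\lambda_{k-1})x_{k+1}}{\lambda_{k+1}-\lambda_{k-1}}.$$
The capacities are linear in $\lambda$, so $y_k\in X(c(\lambda_k))$ and $\operatorname{val}(x_k-y_k)\ge0$. As a function of $x_k$ alone, (4) is a positive multiple of $\|x_k-y_k\|_2^2$ plus a constant. Thus $x_k$ is the point of $X_k$ nearest to $y_k$.

Suppose that a cycle conforms to $x_k-y_k$. Subtracting a small multiple of it from $x_k$ gives a flow of the same value that lies coordinatewise between $x_k$ and $y_k$. This flow belongs to $X_k$ and is nearer to $y_k$, a contradiction. By (F1), $x_k-y_k\in\operatorname{cone}\mathcal P$.

Let $x(\lambda)$ interpolate the $x_k$ linearly, so that $f_0-x(\lambda)$ is a minimum flow for every $\lambda$. At an interior point $\lambda_k$, the left slope of $x$ minus its right slope is a positive multiple of $x_k-y_k$. A continuous piecewise linear function is determined by its end values and its changes of slope. Hence $x=\sum_k\Gamma_kg_k$, where $g_0=x_0$, $g_K=x_K$, and every other $g_k$ is a positive multiple of $x_k-y_k$. This proves (3).

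Finally, $g_k\in\operatorname{cone}\mathcal P$ implies $|g_k(a)|\le\operatorname{val}g_k$. Up to a constant, $v\pm\hat f(a)$ equals $-\sum_k(\operatorname{val}g_k\pm g_k(a))\Gamma_k$, which is convex. □

## 4 Small families of decreasing paths for the parametric minimum flow problem

### Finding a family for integer data

Formula (3) may involve exponentially many paths. Their amounts, however, change slowly relative to one another, and this allows Lemma 1 to be applied. For $0<\lambda<\Lambda$ put $\theta(\lambda)=\lambda/(\Lambda-\lambda)$.

**Theorem 3.** *If $K\ge2$, then*
$$\pi=O\Big(m+m\log\frac{\theta(\lambda_{K-1})}{\theta(\lambda_1)}\Big).$$
*If $\Lambda$ and all $\ell_0(a)$, $L(a)$, $u(a)$ are integers of absolute value at most $U$, then $\pi=O(m\log(mU))$, whatever the value of $K$.*

*Proof.* In (3) write $g_k=\sum_P\gamma_{kP}P$ with $\gamma_{kP}\ge0$, so that
$$x(\lambda)=f_0-\hat f(\lambda)=\sum_{k,P}\Gamma_k(\lambda)\gamma_{kP}P.$$
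The quotient $\Gamma_k(\lambda)/(\Lambda-\lambda)$ equals $1/\Lambda$ for $k=0$ and $\theta(\lambda)/\Lambda$ for $k=K$. For the other $k$ it equals $\min\{\theta(\lambda)/\lambda_k,\,1/(\Lambda-\lambda_k)\}$.

Fix $\lambda\in(0,\Lambda)$ and let $\theta(\lambda)\le\theta(\lambda')\le2\theta(\lambda)$. Passing from $\lambda$ to $\lambda'$ multiplies each of these quotients by a number in $[1,2]$. So $x(\lambda')$ is a positive multiple of
$$\sum_{k,P}\xi_k\,\Gamma_k(\lambda)\gamma_{kP}P\qquad\text{with all }\xi_k\in[2/3,4/3].$$
Lemma 1, applied to the vectors $\Gamma_k(\lambda)\gamma_{kP}P$, gives $O(m)$ paths whose cone contains all these flows $x(\lambda')$.

The interior breakpoints are covered by at most $1+\log_2(\theta(\lambda_{K-1})/\theta(\lambda_1))$ such ranges. By (F2), the two ends need at most $2m$ further paths. This proves the first assertion.

For integer data put $D=\sum_a|L(a)|$. Each interior breakpoint is the crossing of two cut functions, so it is a fraction with denominator at most $D$. Its distance from both $0$ and $\Lambda$ is at least $1/D$. Hence $1/(D\Lambda)\le\theta(\lambda_k)\le D\Lambda\le mU^2$, and the second assertion follows. If $K=1$, then $\pi\le2m$. □

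### Finding a family for nearby capacities

The next two lemmas apply to any network that has at most $m$ arcs and contains a path. For a capacity vector $c$ put $b=c^++c^-$.

**Definition 3.** *A family $\mathcal F$ serves $c$ if there are amounts $w_P\ge0$, $P\in\mathcal F$, such that $\sum w_PP$ is a maximum flow for $c$ and $\sum w_P|P|\le17m\,b$.*

The last inequality limits the cancellation on each arc. It will be needed to keep intermediate flows feasible. The proof below chooses amounts of maximum volume, in the spirit of Lewis [11] and of the barycentric spanners of [2].

**Lemma 2.** *If all entries of $c$ are positive, then one family of $O(m)$ paths serves every $c'$ with $c\le c'\le(1+\frac1{16m})c$.*

*Proof.* Put $M=16m$. Let $P^*=(P,|P|)$, and let $V$ be the span of these vectors over all $P\in\mathcal P$. Then $\dim V\le2m$. For $w\in\mathbb R_+^{\mathcal P}$ let $Z(w)=\sum_Pw_P[-P^*,P^*]$. The set
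$$\Omega=\Big\{w\ge0\ :\ \sum w_PP\in X(c),\quad\sum w_P|P|\le Mb\Big\}$$
is compact and contains a vector with all entries positive. Choose $w\in\Omega$ to maximize the volume of $Z(w)$ in $V$. This volume is positive. Let $\|\cdot\|$ be the norm on $V$ with unit ball $Z(w)$, and let $\mathcal F$ be the family that Lemma 1 selects from the vectors $w_PP^*$.

Take $c'$ as in the statement. The flow $y=\sum w_PP$ lies in $X(c')$. By (F2) there is a maximum flow $x=y+\sum z_PP$ for $c'$ with $z\ge0$ and
$$\sum z_P|P|=|x-y|\le2b.$$
It follows that $(w+z)/(1+2/M)\in\Omega$. By the choice of $w$,

$$\operatorname{vol}Z(w+z)\le(1+2/M)^{2m}\operatorname{vol}Z(w)\le e^{1/4}\operatorname{vol}Z(w). \tag{5}$$

Put $h=\sum z_PP^*$, so that $Z(w+z)\supseteq Z(w)+[-h,h]$. Suppose $h\ne0$. By symmetry and convexity, no chord of $Z(w)$ parallel to $h$ is longer than the central one, which has length $2\|h\|_2/\|h\|$. Adding $[-h,h]$ lengthens each such chord by $2\|h\|_2$. The volume is therefore multiplied by at least $1+\|h\|$. Now (5) gives $\|h\|\le e^{1/4}-1<1/3$, which also holds if $h=0$.

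Consequently $\sum(w_P+z_P)P^*=\sum\xi_Pw_PP^*$ with all $\xi_P\in[2/3,4/3]$. By Lemma 1 this vector equals $\sum_{P\in\mathcal F}w'_PP^*$ for some $w'\ge0$. Its first half gives $\sum w'_PP=x$. Its second half gives $\sum w'_P|P|\le(M+2)b\le17m\,b$. Since $c\le c'$, the family $\mathcal F$ serves $c'$. □

### Finding a family for a line of capacities

Along a line, ratios of capacities can vary over an unbounded range. The next proof shows that the exact size of a very large ratio does not matter. The device of preserving the signs of all small integer forms comes from Frank and Tardos [6].

**Lemma 3.** *Let all entries of $c(\lambda)$ be linear in $\lambda$ and positive on an interval $J$. Then one family of $m^{O(1)}$ paths serves $c(\lambda)$ for all $\lambda\in J$.*

*Proof.* Let $\Psi$ be the set of linear forms in the entries of $c$ with integer coefficients of absolute value at most $\Delta=17m(3m+1)!$. Call two capacity vectors *equivalent* if each form in $\Psi$ has the same sign on both.

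*Equivalent vectors are served by the same families.* By (F3), $\mathcal F$ serves $c$ exactly when, for some cut $[S,T]$, the following system has a solution $w\ge0$:
$$-c^-\le\sum w_PP\le c^+,\qquad\sum w_P|P|\le17m\,b,\qquad\sum w_P\ge c^+(S,T)+c^-(T,S).$$
The system has the form $Bw\le Ec$ with at most $3m+1$ rows. The entries of $B$ are $0,\pm1$, and those of $E$ are integers of absolute value at most $17m$. By Farkas' lemma, it is solvable exactly when $y^TEc\ge0$ for every extreme ray $y$ of the cone $\{y\ge0:y^TB\ge0\}$. By Cramer's rule these rays have integer generators with entries at most $(3m)!$. The corresponding forms $y^TE$ belong to $\Psi$, which proves the claim.

*Producing equivalent vectors.* Let $c'$ have positive entries. Consider the cone of vectors $e$ with $\psi(e)\ge0$ for all $\psi\in\Psi$ such that $\psi(c')\ge0$. It contains $c'$ and lies in the nonnegative orthant. By Cramer's rule and Carathéodory's theorem,

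$$c'=\sum_it_ie_i,\qquad t_i>0, \tag{6}$$

with at most $2m$ terms, where each $e_i$ is a nonzero integer vector of this cone with entries at most $\Delta'=(2m)!\,\Delta^{2m}$.

Note that $\Psi=-\Psi$. If $\psi(c')=0$, then all $\psi(e_i)$ vanish. If $\psi(c')>0$, then all $\psi(e_i)$ are nonnegative and at least one is positive. So every combination of the $e_i$ with positive coefficients is equivalent to $c'$.

*Dividing the interval.* Put
$$\eta=\frac1{200m^2},\qquad R=\frac{2m\Delta'}\eta,\qquad q=\lceil\log_{1+\eta}R\rceil=O(m^4\log m).$$
Classify the points of $J$ by the signs of $c_j(\lambda)-(1+\eta)^kc_{j'}(\lambda)$, for all coordinates $j,j'$ and all $0\le k\le q$. There are $O(m^2q)$ classes. Fix a vector $c$ arising in one class, and let $c'$ be any vector arising in the same class.

Number the coordinates so that $c_1\le c_2\le\cdots$. The same order holds for $c'$. Split this list into *blocks* wherever $c_{j+1}>(1+\eta)^qc_j$. The blocks for $c'$ are the same. Within a block, the ratios $c_{j+1}/c_j$ and $c'_{j+1}/c'_j$ differ by a factor at most $1+\eta$. So the numbers $\kappa_j=c_j/c'_j$ of one block differ by a factor at most $(1+\eta)^{2m}$.

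In (6), let $j(i)$ be the first coordinate at which $e_i$ is nonzero. Then $t_i\le c'_{j(i)}$ and $\kappa_{j(i)}t_i\le c_{j(i)}$. The vector
$$\tilde c=\sum_i\kappa_{j(i)}t_ie_i$$
is equivalent to $c'$.

Fix a coordinate $j$. Only terms with $j(i)\le j$ contribute to it. Those with $j(i)$ in an earlier block contribute at most $2m\Delta'c'_j/R=\eta c'_j$ to $c'_j$, and likewise at most $\eta c_j$ to $\tilde c_j$. In each remaining term, $\kappa_{j(i)}$ is within a factor $(1+\eta)^{2m}$ of $\kappa_j$. Hence
$$(1-\eta)(1+\eta)^{-2m}\,c\ \le\ \tilde c\ \le\ \big((1+\eta)^{2m}+\eta\big)\,c.$$
The quotient of the two scalar factors is at most $e^{6m\eta}\le1+\frac1{16m}$. Lemma 2, applied to the vector on the left, gives $O(m)$ paths that serve $\tilde c$, and therefore $c'$. These paths depend only on $c$. Their union over all classes has size $O(m^7\log m)$. □

### Decreasing the flow over the family

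Return to the residual capacities (2), with arbitrary real data. Some of them may be zero, so the flow is first moved away from its bounds.

Divide $[0,\Lambda]$ into $O(m^2)$ intervals, single points included, on each of which all the functions $c_j$, $c_j-c_{j'}$ and $c_j-mc_{j'}$ have constant signs. Fix one such interval $J$.

Let $W_a(\lambda)$ be the largest capacity of a path using the arc $a$, or $0$ if there is no such path. On $J$, either $W_a\equiv0$, or $W_a$ is a fixed positive coordinate of $c$ and is attained by a fixed path $Q_a$. Discard the arcs with $W_a\equiv0$. If no arc remains, then $f_0$ is already minimum on $J$, and all amounts below are zero there. Otherwise put
$$\tilde c^\pm(a)=\min\{c^\pm(a),\,mW_a\}.$$
The maximum flow given by (F2) with $y=0$ satisfies $|x(a)|\le mW_a$, so these changes preserve the maximum value. Every arc $a'$ of $Q_a$ has $W_{a'}\ge W_a$, so $W_aQ_a\in X(\tilde c)$. Define
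$$g=\frac1{2m}\sum_aW_aQ_a,\qquad\bar c^+=\tilde c^+-g,\qquad\bar c^-=\tilde c^-+g,\qquad\bar b=\bar c^++\bar c^-.$$

The flow $g$ and its partial sums are convex combinations of $0$ and the flows $W_aQ_a$, so they lie in $X(\tilde c)$. In $g$, both $0$ and $W_aQ_a$ have weight at least $1/(2m)$, and these two flows differ by $W_a$ on the arc $a$. Since $\bar b(a)\le2mW_a$, it follows that

$$\bar c^\pm(a)\ge\frac{W_a}{2m}\ge\frac{\bar b(a)}{4m^2}. \tag{7}$$

The entries of $\bar c$ are linear and positive on $J$, so Lemma 3 applies. It gives a family $\mathcal F_J$ and, for each $\lambda\in J$, amounts $w_P\ge0$ such that $x=\sum w_PP$ is a maximum flow for $\bar c$ and

$$\sum w_P|P|\le17m\,\bar b. \tag{8}$$

Then $f_0-g-x$ is a minimum flow at $\lambda$.

Retain the amounts $W_a/(2m)$ and $w_P$ at the points $\lambda_k\in J$, set them to zero at the other $\lambda_k$, and interpolate linearly. Denote the resulting functions by $\alpha_{J,a}(\lambda)$ and $w_{J,P}(\lambda)$, and write $Q_{J,a}$ for $Q_a$. With $\rho=1/(68m^3)$, the flow is decreased as follows.

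```
procedure DECREASE
begin
  f(λ) := f_0;
  for every J and every arc a kept on J do
    f(λ) := f(λ) − α_{J,a}(λ)·Q_{J,a};
  for i := 0, 1, 2, ... do                      {round i}
    for every J and every P ∈ F_J do
      f(λ) := f(λ) − ρ(1 − ρ)^i·w_{J,P}(λ)·P;
end;
```

**Theorem 4.** *For arbitrary real data, $\pi\le m^{O(1)}$. Moreover, the procedure* DECREASE *generates a decreasing sequence that uses only $m^{O(1)}$ different paths and converges to a parametric minimum flow. For $0<\varepsilon<1$, after $m^{O(1)}\log(2/\varepsilon)$ steps its flow satisfies*
$$\operatorname{val}f(\lambda)-v(\lambda)\le\varepsilon\,\big(\operatorname{val}f_0-v(\lambda)\big)\qquad\text{for all }\lambda\in[0,\Lambda].$$

*Proof.* The paths $Q_{J,a}$ and the families $\mathcal F_J$ together form a sufficient family of size $O(m^9\log m)$.

By interpolation, it is enough to check the remaining assertions at a point $\lambda_k$. Let $J$ be the interval containing it. The first loop preserves feasibility, because the partial sums of $g$ lie in $X(\tilde c)$.

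At the start of round $i$, the flow is $f_0-g-(1-\tau)x$ with $\tau=(1-\rho)^i$. Since $x\in X(\bar c)$, inequality (7) shows that the flow on each kept arc $a$ is at distance at least $\tau\bar b(a)/(4m^2)$ from both of its bounds. By (8), the absolute changes on $a$ during the round add up to at most
$$\rho\tau\cdot17m\,\bar b(a)=\frac{\tau\bar b(a)}{4m^2}.$$
The discarded arcs do not change. So every step is feasible, and the flows converge to $f_0-g-x$.

After $i$ rounds the value exceeds $v$ by $(1-\rho)^i\operatorname{val}x$, which is at most $(1-\rho)^i(\operatorname{val}f_0-v)$. Hence $\lceil68m^3\ln(1/\varepsilon)\rceil$ rounds suffice. □

Unlike the algorithm of [5], this procedure need not use the full residual capacity of a path. The article leaves open whether a decreasing sequence of polynomial length can always reach the optimum exactly.

## 5 Examples

Both examples are described by their residual capacities. Take an acyclic network in which every arc lies on a directed $s$–$t$ path. Let $c^-=0$, let $c^+(a;\lambda)$ be linear with nonnegative integer coefficients, and let $\Lambda$ be an integer. Put $C=\max_ac^+(a;\Lambda)$. For each arc, send $C$ units along a directed path through it, and call the sum $f_0$.

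The bounds $u=f_0$ and $\ell=f_0-c^+$ then define a parametric minimum flow problem with these residual capacities. Its data are integers of size at most $\max\{mC,\Lambda\}$. Its conditional decreasing paths for $f_0$ have no backward arcs.

### A counter

The following network passes through exponentially many minimum cuts. Its geometrically decreasing weights follow the idea of the constructions of Carstensen [4] and Mulmuley [12].

Fix positive integers $r$ and $E$, and put $d_j=3^{r-j}$ and $\omega_j=9^{r-j}E$. Level $j=1,\dots,r$ consists of two nodes $y_j^0$ and $y_j^1$. The arcs are as follows, with $i$ ranging over $1,\dots,j-1$.

| Arc | Capacity | Arc | Capacity |
|---|---|---|---|
| $(s,y_j^1)$ | $\omega_j\lambda$ | $(s,y_j^0)$ | $3\omega_jd_j$ |
| $(y_i^0,y_j^1)$ | $4\omega_jd_i$ | $(y_i^1,y_j^0)$ | $4\omega_jd_i$ |
| $(y_j^1,t)$ | $\omega_j(3d_j+4\sum_{i<j}d_i)$ | $(y_j^0,t)$ | $\omega_j\lambda$ |

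For $\sigma\in\{0,1\}^r$ put $\mu_\sigma=1+4\sum_j\sigma_jd_j$. Then $1\le\mu_\sigma<\mu^*$, where $\mu^*=2\cdot3^r$.

Attach new nodes and new arcs of constant capacity, so that the new arcs at any one node $y_j^0$ or $y_j^1$ have total capacity at most $E/2$. Let $H_\sigma$ be the network of new arcs, with all $y_j^{\sigma_j}$ merged into the source and all $y_j^{1-\sigma_j}$ merged into the sink.

**Lemma 4.** *At $\lambda=\mu_\sigma$, every minimum cut has all $y_j^{\sigma_j}$ on the source side and all $y_j^{1-\sigma_j}$ on the sink side. If a flow in $X(c(\mu_\sigma))$ has value within $\delta$ of the maximum, then so does its restriction to $H_\sigma$.*

*Proof.* Take a cut that misplaces a node, and let $j$ be the first level where it does so. For $y_j^1$, consider the capacity of the counter arcs entering it from the source side, minus the capacity of its arc to $t$. This difference is
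$$\omega_j\Big(1+4\sum_{i\ge j}\sigma_id_i-3d_j\Big).$$
For $y_j^0$ the corresponding difference is the negative of this number. Since $4\sum_{i>j}d_i=2d_j-2$, the number exceeds $\omega_jd_j$ if $\sigma_j=1$ and is below $-\omega_jd_j$ if $\sigma_j=0$.

Moving the misplaced node therefore saves more than $\omega_jd_j$ on these arcs. Its other arcs have total capacity at most $4d_j\sum_{i>j}\omega_i+E/2\le\omega_jd_j$. So the cut is not minimum.

Let $\kappa$ be the capacity of the counter arcs leaving $\{s,y_1^{\sigma_1},\dots,y_r^{\sigma_r}\}$. By the first part, the maximum value is $\kappa$ plus the maximum value in $H_\sigma$. The value of any flow in $X(c(\mu_\sigma))$ is at most $\kappa$ plus the value of its restriction. The second assertion follows. □

### Paths of the initial residual network

**Theorem 5.** *For every $r\ge1$ there is a network with a starting flow, $n=5r+2$ nodes and integer data of size $2^{O(r)}$, for which $K\ge2^r$ and $\pi_0\ge2^r$, while $\pi=O(r^3)$.*

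*Proof.* Take the counter with $E=2^r$ and $\Lambda=\mu^*$. Add nodes $o_0,\dots,o_{r-1}$, put $o_r=t$, and add an arc $(s,o_0)$ of capacity 1. For $j=1,\dots,r$ and $\beta\in\{0,1\}$, add a node $p_j^\beta$ and the arcs
$$(o_{j-1},p_j^\beta),\qquad(y_j^\beta,p_j^\beta),\qquad(p_j^\beta,o_j),$$
each of capacity $2^{j-1}$.

In $H_\sigma$ no arc enters the source, and all arcs leaving it can be saturated: the $2^{j-1}$ units that reach $o_{j-1}$ continue through $p_j^{1-\sigma_j}$. By Lemma 4, every maximum flow at $\mu_\sigma$ saturates $(s,o_0)$ and all the arcs $(y_j^{\sigma_j},p_j^{\sigma_j})$. It is therefore zero on all the arcs $(o_{j-1},p_j^{\sigma_j})$.

In a nonnegative combination of directed paths equal to such a flow, some path of positive amount begins with $(s,o_0)$. That path must visit $p_j^{1-\sigma_j}$ for every $j$. Different $\sigma$ thus require different paths, and $\pi_0\ge2^r$.

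Each linear piece of $v$ has a cut that is optimal throughout it. By Lemma 4 the piece contains at most one $\mu_\sigma$, so $K\ge2^r$. Finally $m=O(r^2)$, and Theorem 3 gives $\pi=O(r^3)$. □

### The dependence on the size of the data

**Theorem 6.** *For all integers $h\ge2$ and $1\le D\le2^h/h$, there is a network with a starting flow, $m=\Theta(4^h)$ arcs and integer data of size at most $m^{O(D)}$, for which $\pi\ge D\cdot4^h=\Omega(mD)$.*

For these networks Theorem 3 gives $O(mD\log m)$, so it is sharp on them within a factor $O(\log m)$. The largest value of $D$ gives $\pi=\Omega(m^{3/2}/\log m)$. Hence no nearly linear bound holds independently of the data.

*Proof.* Put $k=2^h$. The *core* has nodes $p'_i$ and $q'_j$ for $i,j\in\{0,1\}^h$, and all $k^2$ arcs $(p'_i,q'_j)$. For the moment these arcs have any capacity at least 1.

*One module.* Take a counter with $r=2h$, $E=k$ and terminals $s',t'$. For all words $i,j\in\{0,1\}^h$ add nodes $p_i,q_j$ and the following arcs:

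- $(y_\nu^{i_\nu},p_i)$ and $(q_j,y_{h+\nu}^{1-j_\nu})$ of capacity 1, for $\nu=1,\dots,h$;
- $(p_i,t')$ and $(s',q_j)$ of capacity $h-1$;
- $(p_i,p'_i)$ and $(q'_j,q_j)$ of capacity 1.

Fix $\sigma=(i,j)$, and consider a flow in the module and the core whose value at $\mu_\sigma$ is within $\delta$ of the maximum. Let $\alpha$ and $\beta$ be its values on $(p_i,p'_i)$ and $(q'_j,q_j)$, and let $\tau$ be its total on the core arcs.

By conservation at the $q$-nodes, its value in $H_\sigma$ equals the flow from the source into the $p$-nodes, plus the flow from the $q$-nodes into the sink, minus $\tau$. The node $p_i$ receives at most $h-1+\alpha$ from the source, and $q_j$ sends at most $h-1+\beta$ to the sink. Every other $p$-node has at most $h-1$ arcs from the source, and every other $q$-node has at most $h-1$ arcs to the sink. If $C_0$ is the total number of these arcs, the value is at most
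$$C_0+2(h-1)+\alpha+\beta-\tau.$$
The value $C_0+2(h-1)+1$ is attainable, with one unit on $(p'_i,q'_j)$ and nothing else in the core. Lemma 4 therefore gives $\alpha+\beta-\tau\ge1-\delta$.

The flow on $(p'_i,q'_j)$ lies between $\alpha+\beta-\tau$ and 1. Also $\tau\le1+\delta$, because $\alpha,\beta\le1$. So on the core arcs, the flow differs by at most $2\delta$ in each coordinate from the unit vector of $(p'_i,q'_j)$.

*Many modules.* Let $M$ be the total capacity leaving $s'$ at $\lambda=\mu^*$. Join $s$ to $s'$, and $t'$ to $t$, by *gates*, each consisting of two arcs in series with capacities $M$ and $M\lambda$. For $1\le\lambda\le\mu^*$ the gates do not reduce the maximum value. Put
$$B=9Dk^2M\mu^*,\qquad\delta=\frac{2DM\mu^*}B=\frac2{9k^2}.$$
Take $D$ copies of the gated module, sharing only $s$, $t$ and the core. In copy $e=1,\dots,D$, replace every capacity $c(\lambda)$ by $B^{D+e}c(\lambda/B^{2e})$. Give the core arcs capacity $B^{2D}$, and put $\Lambda=\mu^*B^{2D}$.

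The network is acyclic, with levels $1,\dots,h$ before the core and the other levels after it. It has $k^2+O(Dkh)=\Theta(k^2)$ arcs. Since $M$ and $\mu^*$ are $k^{O(1)}$, its data are integers of size $k^{O(D)}$.

Fix a copy $e$ and a word $\sigma=(i,j)$. Let $x$ be a maximum flow at $\lambda=B^{2e}\mu_\sigma$, measured in units of $B^{D+e}$. Each gate of another copy carries at most $M\mu^*/B$, so together these gates carry at most $\delta$. A directed path that meets another copy uses one of its gates. Removing these paths from a decomposition of $x$ leaves a flow in copy $e$ and the core whose value is within $\delta$ of the maximum there. Thus on the core arcs $x$ is within $3\delta$ of the unit vector of $(p'_i,q'_j)$.

Now write $x$ as a nonnegative combination of a sufficient family. Every path uses exactly one arc at $s$, and uses it forward. So the paths that begin in other copies have total amount at most $\delta$. The paths that begin in copy $e$ therefore combine, on the core arcs, to a vector within $4\delta<1/k^2$ of that unit vector in each coordinate.

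As $(i,j)$ varies, these $k^2$ vectors form a strictly diagonally dominant matrix, so they are linearly independent. At least $k^2$ paths of the family must begin in copy $e$. Summing over the copies gives $\pi\ge Dk^2$. □
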